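# Gradient Descent Reaches High Precision: Localization and a Cube Law for Tanh MLPs

Claude

*Autonomous unpublished manuscript*

## Abstract

Tanh MLPs can represent analytic functions to machine precision, but their training loss stalls far above it. We prove that ordinary gradient descent can nevertheless attain high precision. Initialize one hidden layer on a uniform grid with slopes at least a constant times $T$, set the readout to zero, and train all weights on equispaced samples for $T$ full-batch steps. At an interior point around which the bounded target is analytic within radius $\delta$, the error is at most $\exp(-c(T\delta^2)^{1/3})$, up to a polynomial factor and explicit aliasing and rounding terms. No smoothness is needed elsewhere. For fixed $\delta$, obtaining $D$ digits takes $O(D^3)$ steps and $O(D^4)$ neurons and samples. The training loss can conceal this accuracy, since it includes a boundary layer. For analytic functions on the sphere $\mathbb S^d$, spherical designs give $D$ digits uniformly in $O(D^{d+2})$ steps, with width polynomial in $D$. Both step counts are optimal in the worst case, over all widths and hidden initializations, for gradient descent from zero readout with steps bounded by the inverse kernel norm.

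## 1 Introduction

Numerical computation inside a network requires errors far below those that training usually delivers. QUILL (Anonymous, 2027) obtains them by construction: it places tanh units on a uniform grid and finds the readout by least squares. Its authors motivate construction by the failure of gradient training, which in their experiments ends many orders of magnitude above the floating-point floor. They bound the delay caused by small frozen slopes and give a conditional explanation of why training does not enlarge them.

This leaves a basic question unanswered. **Given a suitable hidden geometry, can gradient descent produce $D$ correct digits in time polynomial in $D$, and how many steps does it need?**

The first obstacle is the boundary. Near the endpoints, the network learns even $f(x)=x$ slowly. The features are global, so these errors could contaminate the entire interval.

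The second obstacle is feature motion. High precision depends on cancellation between regularly spaced units, and training moves those units. Comparison with a frozen-feature model controls this motion only up to a power of the inverse width. It would therefore require exponentially many neurons in $D$.

We overcome both by proving that the nonlinear training trajectory is analytic in space and in the iteration count. The residual also satisfies a nearly local equation. These facts together force it to be exponentially small wherever the target is analytic.

Our contributions are:

- **Localization (Section 3).** On the QUILL grid with sufficiently large slopes, joint gradient descent attains $D$ digits in $O(D^3)$ steps at points a fixed distance from the endpoints and from the target's singularities. This holds with finitely many samples and in finite precision (Theorem 3.1).
- **Multivariate training (Section 4).** With spherical designs as directions and samples, analytic targets on $\mathbb S^d$ are learned uniformly in $O(D^{d+2})$ steps (Theorem 4.1).
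- **Optimality (Section 5).** From zero readout and with kernel-scaled steps, no hidden initialization improves either worst-case exponent. On the interval, bounded initial slopes require exponentially many steps (Theorem 5.1). These bounds assume nothing about the trajectory.

## 2 Related Work

**High-precision networks.** Mhaskar (1996) gives geometric approximation rates for analytic targets, and QUILL realizes such rates with bounded readouts down to a numerical floor. Li et al. (2026) study approximation with prescribed analytic features. Adcock & Dexter (2021) and Michaud et al. (2023) document the gap between approximation and training. Proposed remedies include staged training (Wang & Lai, 2023) and interpolation layers (Liu et al., 2025). We keep the standard architecture and optimizer.

**Rates for gradient descent.** Linearization (Jacot et al., 2018; Chizat et al., 2019) underlies many convergence results. The closest function-space guarantee is that of Welper (2024), who combines kernel coercivity with propagation of Sobolev regularity. His rates, like those of Braun et al. (2021), are algebraic. Our argument on the sphere is an analytic counterpart of his strategy. Macià & Nakamura (2026) study frozen ReLU features with uniformly placed biases and identify the training kernel as a Green's function. We use the corresponding fact for step functions. Ma & Belkin (2017) and Zhang et al. (2023) explain slow training through kernel spectra, which is also the mechanism of our lower bound.

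**Local accuracy.** Boundary effects are known to dominate the error of smoothing splines (Rice & Rosenblatt, 1983), and kernel interpolation can converge faster in the interior (Schaback, 2016). Specially designed filters recover piecewise analytic functions with exponential-type local accuracy (Tadmor, 2007). We prove local accuracy of this type for nonlinear network training. The proof borrows complex deformation from Aguilar & Combes (1971) and the parameter trick for analyticity from Angenent (1990).

## 3 Training High-Precision MLPs

### 3.1 Training setup

**Geometry.** On $\Omega=[-1,1]$, use the QUILL grid
$$h=2/N,\qquad x_j=-1+jh\quad(-R\le j\le N+R),\qquad W=N+2R+1,\qquad \gamma=\lambda/h.$$
Here $0<\lambda\le1$ is the relative bandwidth. Any halo size $0\le R\le N$ is allowed. The network and its initialization are
$$q(x)=b+\sum_jw_j\tanh(a_jx+\beta_j),\qquad a_j=\gamma,\quad \beta_j=-\gamma x_j,\quad w_j=b=0.\tag{1}$$

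**Optimization.** For an integer $s\ge1$, take the $M=sN+1$ samples $z_i=-1+ih/s$. Apply gradient descent to all parameters, with loss and common step size
$$\frac1{2M}\sum_i\big(q(z_i)-f(z_i)\big)^2,\qquad \eta=\frac1{8W}.\tag{2}$$
Write $q_n$ for the network after $n$ steps. We allow an arbitrary error of size at most $\varepsilon_{\rm num}$ in each parameter, at initialization and at every update. Exact arithmetic is the case $\varepsilon_{\rm num}=0$.

**Targets.** Let $f:\Omega\to[-1,1]$ be a Borel function. Call $x$ *$\delta$-regular* if $[x-\delta,x+\delta]\subset\Omega$ and $f$ agrees on $(x-\delta,x+\delta)$ with a function that is holomorphic and bounded by one on $|z-x|<\delta$.

### 3.2 Accuracy depends only on local analyticity

**Theorem 3.1 (Localization).** *There are absolute constants $c,C>0$ with the following property. Suppose $T\ge1$, $\gamma\ge CT$ and $\varepsilon_{\rm num}\le c/(TW)$. At every $\delta$-regular point $x$,*
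$$|q_T(x)-f(x)|\le
\underbrace{CT^3e^{-c(T\delta^2)^{1/3}}}_{\text{optimization}}
+\underbrace{CT^3e^{-c/\lambda}}_{\text{aliasing}}
+\underbrace{CT^2W\varepsilon_{\rm num}}_{\text{rounding}}.\tag{3}$$

The proof is in Appendices A and B.

**Corollary 3.1.1 (Polylogarithmic training).** *Let $0<\varepsilon,\delta\le1/2$ and $L=\log(1/(\varepsilon\delta))$. One choice of geometry, independent of $f$, gives error at most $\varepsilon$ at all $\delta$-regular points with*
$$T,\gamma=O(\delta^{-2}L^3),\qquad W,M=O(\delta^{-2}L^4).$$
*A working precision of $\log_2(1/\varepsilon)+O(\log(L/\delta))$ bits suffices.*

*Proof.* Take $T=\lceil C'\delta^{-2}L^3\rceil$, $\lambda=1/(C'L)$, $s=1$, and the least $N$ with $\gamma\ge CT$. For large $C'$, the first two terms of (3) total at most $\varepsilon/2$. The parameters remain $O(\gamma)$ by Proposition A.4. With labels and activations accurate to $O(2^{-p})$, an update or evaluation in $p$-bit arithmetic therefore has absolute error $2^{-p}\operatorname{poly}(W,M)$, by the standard product and summation bounds (Higham, 2002). ∎

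For example, gradient descent learns $|x|$ and $\operatorname{sgn}x$ to high precision away from $-1,0,1$, without being told where the singularity is. It also learns $x^2$ uniformly on $[-1/2,1/2]$. After affine rescaling, the squaring module behind QUILL's arithmetic circuits can thus be obtained by training.

### 3.3 The training loss can hide the precision

**Proposition 3.2 (Loss plateau).** *Let $f(x)=x$, use exact arithmetic, and suppose $\gamma\ge CT^2$. The training RMS error of $q_T$ is at least $cT^{-3}$.*

If also $\lambda\le T^{-1/3}$, Theorem 3.1 bounds the error of this same network on $[-1/2,1/2]$ by $Ce^{-cT^{1/3}}$. Its loss displays $O(\log T)$ digits while its interior values have at least order $T^{1/3}$. The proof is in Appendix B.4.

### 3.4 Why the error localizes

For frozen step features, two spatial derivatives invert the training kernel. The residual $r_n=q_n-f$ then satisfies
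$$r_n=\text{const}\cdot\partial_x^2(r_{n+1}-r_n).$$
Suppose it is analytic on a spatial scale $\delta$ and a time scale $T$. Applying this identity on $m$ nested domains gains a factor of order $(m/\delta)^2(m/T)$ each time. Taking $m$ proportional to $(T\delta^2)^{1/3}$ gives the rate in (3). The proof establishes both kinds of analyticity, and a substitute for this identity, for the jointly trained network.

## 4 Multivariate Targets

Consider normalized inputs $x\in\mathbb S^d\subset\mathbb R^{d+1}$, where $d\ge1$. A *spherical $k$-design* is a finite set whose uniform average integrates polynomials of degree at most $k$ exactly. Such sets exist with $O_d(k^d)$ points (Bondarenko et al., 2013).

Use a $k$-design as the sample set. For each direction $a$ in that design and each of $\lceil\gamma\rceil+1$ equispaced offsets $\beta$ from $-1$ to $1$, initialize a unit as $\tanh(\gamma(a\cdot x-\beta))$. Set the readout and output bias to zero. Train all parameters by (2), with $W$ the number of units.

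**Theorem 4.1 (Uniform precision on the sphere).** *Let $f$ be real on $\mathbb S^d$, and holomorphic and bounded by one within distance $\delta\le1$ of $\mathbb S^d$ in $\mathbb C^{d+1}$. There are $c,C>0$, depending only on $d,\delta$, such that $\gamma\ge CT$ and $\varepsilon_{\rm num}\le c/(TW)$ imply*
$$\|q_T-f\|_\infty\le Ce^{-cT^{1/(d+2)}}+CT^3\gamma^de^{-ck/\gamma}+CT^2W\varepsilon_{\rm num}.\tag{4}$$

For $D=\log(1/\varepsilon)$, it suffices to take $T,\gamma=O(D^{d+2})$ and $k=O(D^{d+3})$. The proof is in Appendix C.

## 5 The Step Counts Are Optimal

Now allow any width and any initial hidden weights and biases, with zero readout and output bias. Let $\phi_0=1,\phi_1,\dots,\phi_W$ be the initial features, and let $G=\sum_j\phi_j\otimes\phi_j$ be their kernel in the sample RMS inner product. Train all parameters in exact arithmetic with any steps
$$0\le\eta_n\le1/\|G\|.\tag{5}$$
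This includes (2) and the kernel-scaled step analyzed in QUILL.

**Theorem 5.1 (Lower bounds for every hidden geometry).** *Fix such an initialization and $T\ge1$.*

*(a) Use any equispaced sample grid on $\Omega$ that includes the endpoints. Let $J\subset\Omega$ be a nondegenerate closed interval, and let $\Gamma\ge1$ bound the absolute initial slopes. There is a real entire $f$, bounded by one on $|\operatorname{Im}z|\le1$, such that*
$$\sup_J|q_T-f|\ge\exp\big(-C_J\min\{T^{1/3},\ \Gamma\log(2T)\}\big).$$

*(b) On $\mathbb S^d$, let the samples form a design of strength at least $C_dT^{1/(d+2)}$. There is a real polynomial $f$, bounded by one within complex distance one of the sphere, such that*
$$\|q_T-f\|_\infty\ge\exp\big(-C_dT^{1/(d+2)}\big).$$

The proof is in Appendix D. Part (a) also shows that a step count polynomial in $D$ requires initial slopes $\Omega(D/\log D)$, even though the slopes are trained.

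| Error measured on | Sufficient steps | Necessary steps | Sufficient width |
|---|---|---|---|
| A fixed interior interval | $O(D^3)$ | $\Omega(D^3)$ | $O(D^4)$ |
| $\mathbb S^d$ | $O(D^{d+2})$ | $\Omega(D^{d+2})$ | $O(D^{d^2+4d+2})$ |

Table 1: Worst-case resources for absolute error $e^{-D}$ on bounded analytic targets. The necessary counts hold under the conditions of Theorem 5.1.

## 6 Discussion

The grid that makes high precision representable also makes it trainable, provided its slopes are large and its relative bandwidth is small. Under these conditions, slow decay of the loss need not indicate poor accuracy away from boundaries and singularities.

Several limits remain. The constants are not optimized, and the condition $\gamma\ge CT$ excludes the five-million-step experiments in QUILL. Direct construction uses fewer neurons. The necessary slope $D/\log D$ and the sufficient slope $D^3$ do not match. The upper bounds rely on structured samples, structured initialization and full batches. The lower bounds use targets of small amplitude, and they do not cover momentum or preconditioning.

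## A Trajectory Estimates

We estimate a class of recursions that contains gradient descent and its complex deformations. Write $\Delta F_n=F_{n+1}-F_n$. The letters $c,C$ denote positive constants that may change between occurrences.

### A.1 Admissible systems

Take a sample space with positive measure $\mu$ and a neuron space with positive measure $\nu$, each of mass at most two. Their points are written $x$ and $t$. An *admissible system* consists of a real function $g(x,t)$, complex functions $\zeta(x,t),p(x),\tilde p(t),f(x)$, and a complex vector $\bar x$ depending on $x$, such that
$$\begin{gathered}
|\zeta-\gamma g|\le\gamma|g|/10,\qquad |p-1|,|\tilde p-1|\le1/10,\qquad |\bar x|\le2,\qquad |f|\le1,\\
\sup_x\int e^{-\gamma|g(x,t)|}\,d\nu(t)\le C_0/\gamma .
\end{gathered}\tag{A.1}$$
We assume $W\ge\gamma$. Constants in this appendix depend only on $C_0$.

For a displacement $\xi(t)$, set $\phi_\xi=\tanh(\zeta+\xi\cdot\bar x)$ and $\phi'_\xi=1-\phi_\xi^2$, with a bilinear dot product. Starting from $r_0=-f$, $u_0=0$, $\xi_0=0$, define
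$$\begin{aligned}
\Delta u&=v:=-\frac18\int r\,\phi_\xi\,p\,d\mu,\\
\Delta\xi&=\omega:=-\frac{u}{8W^2}\int r\,\phi'_\xi\,\bar x\,p\,d\mu,\\
\Delta r&=-\frac1{8W}\int rp\,d\mu+\int\big[(u+v)\phi_{\xi+\omega}-u\phi_\xi\big]\tilde p\,d\nu .
\end{aligned}\tag{A.2}$$

To recover (1)–(2), let $\mu,\nu$ be uniform on the samples and centers, and take $g=x-t$, $\zeta=\gamma g$, $\bar x=(x,1)$ and $p=\tilde p=1$. Then $r=q-f$, $w_j=u(x_j)/W$, and $\xi(x_j)$ is the displacement of $(a_j,\beta_j)$. The recursion defines these functions at all $x\in\Omega$ and $t\in[-3,3]$, including points off the grids.

The cone containing $\zeta$ has distance greater than $3/2$ from the poles of $\tanh$. Writing $\sigma=\operatorname{sgn}g$, we therefore have
$$|\tanh(\zeta+z)-\sigma|+|\operatorname{sech}^2(\zeta+z)|\le Ce^{-\gamma|g|}\qquad(|z|\le1).\tag{A.3}$$

### A.2 The step kernel and its remainder

Let $Sy=\int\sigma(\cdot,t)y(t)\,d\nu(t)$, and put $K=\frac18S\tilde pS^*p$. This operator is compact on $L^2(\mu)$, has norm below $0.61$, and satisfies $\|Ky\|_\infty\le C\|y\|_2$.

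**Lemma A.1 (Stability of the step kernel).** *For an absolute constant $C_*\ge1$ and all integers $\ell\ge0$,*
$$\|(I-K)^\ell\|\le C_*,\qquad \|K(I-K)^\ell\|\le C_*/(\ell+1).$$

*Proof.* We have
$$\langle(K-z)y,py\rangle=\frac18\int\tilde p\,|S^*(py)|^2d\nu-z\int\overline p\,|y|^2d\mu .$$
Both integrals lie in the sector $|\arg|\le\pi/16$, and the second has modulus at least $0.9\|y\|_2^2$. Hence $\|(K-z)y\|_2\ge c|z|\|y\|_2$ for $|\arg z|\ge\pi/4$. By compactness, $\|(K-z)^{-1}\|\le C/|z|$ there.

We finish with the usual contour argument for Ritt operators (cf. Nagy & Zemánek, 1999). Integrate $(1-z)^\ell$ and $z(1-z)^\ell$ against the resolvent over the boundary of
$$\{|\arg z|\le\pi/4,\ |z|\le1\}\cup\{|z|\le1/(\ell+1)\}.$$
The resolvent bound holds on this whole contour. On the small arc, $|1-z|^\ell\le e$. Elsewhere, $|1-z|^\ell\le e^{-\ell|z|/5}$. Integration gives both estimates. ∎

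Write $\Delta r=-Kr+E$. With $v^\circ=-\frac18S^*(pr)$,
$$E=-\frac1{8W}\int rp\,d\mu+\int\Big[(v-v^\circ)\sigma+v(\phi_\xi-\sigma)+(u+v)(\phi_{\xi+\omega}-\phi_\xi)\Big]\tilde p\,d\nu.\tag{A.4}$$
For a large constant $A$, give states $Z=(r,u,\xi)$ the norm
$$\|Z\|=\max\{\|r\|_2/A,\ \|u\|_\infty/(A^2T),\ A\|\xi\|_\infty\}.$$
The recursion becomes
$$Z_{n+1}=\mathcal LZ_n+\Psi(Z_n),\qquad \mathcal L=\operatorname{diag}(I-K,I,I),\qquad \Psi=(E,v,\omega).$$

**Lemma A.2 (Nonlinear remainder).** *If $A$ is large and $\gamma\ge A^3T$, then $\Psi$ is holomorphic on $\|Z\|<6$. On this ball, with $C$ independent of $A$,*
$$\|v\|_\infty\le C\|r\|_2,\qquad \|\omega\|_\infty\le\frac{CA^2T}{W^2}\|r\|_2,\qquad \|E\|_\infty\le\frac C\gamma\|r\|_2.\tag{A.5}$$
*In particular, $\|\Psi\|\le C/(AT)$.*

*Proof.* For $A\ge24$, we have $|\xi\cdot\bar x|\le1/2$. Thus (A.3) gives the first two bounds. They imply $|\omega|\le C/(A^3T)$, so (A.3) also applies between $\xi$ and $\xi+\omega$. This proves holomorphy.

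The first term of (A.4) is at most $C\|r\|_2/W$. By Fubini, (A.1) and (A.3), we have $\int|v-v^\circ|\,d\nu\le C\|r\|_2/\gamma$. The term $v(\phi_\xi-\sigma)$ obeys the same bound. The last term is at most $CA^2T\|\omega\|_\infty/\gamma\le C\|r\|_2/\gamma$. ∎

### A.3 Analyticity in the iteration count

Put $c_0=1/(4eC_*)$. For a sequence in a Banach space, define
$$[F]_H=\sum_{k=0}^H\frac1{k!}\max_{0\le n\le H-k}(c_0n)^k\|\Delta^kF_n\|,$$
where $0^0=1$. The discrete Leibniz rule
$$\Delta^k(FG)_n=\sum_j\binom kj(\Delta^jF_n)(\Delta^{k-j}G_{n+j})$$
shows that this norm is submultiplicative under any bilinear map of norm at most one, and similarly under multilinear maps.

Suppose a map $\Theta$ is holomorphic and bounded by $B$ on the ball of radius six. By Cauchy's estimate and polarization, its $j$-linear Taylor coefficient has norm at most $B(e/6)^j$. Consequently,
$$[F]_H\le1\quad\Longrightarrow\quad[\Theta(F)]_H\le2B.\tag{A.6}$$

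**Lemma A.3 (Linear evolution).** *Suppose $\|\mathcal L^\ell\|\le C_*$ and $\|(I-\mathcal L)\mathcal L^\ell\|\le C_*/(\ell+1)$ for all $\ell$. If $Z_{n+1}=\mathcal LZ_n+F_n$ for $0\le n\le H$, then*
$$[Z]_{H+1}\le C\big(\|Z_0\|+(H+1)[F]_H\big).$$

*Proof.* Let $z_k,f_k$ be the $k$th summands of the two norms. Then $z_0\le C_*(\|Z_0\|+(H+1)f_0)$.

For $k,n\ge1$ with $n+k\le H+1$, set $\ell=\lfloor n/(k+1)\rfloor$ and $n'=n-\ell$. Differencing the recursion gives
$$\Delta^kZ_n=\mathcal L^\ell\big((\mathcal L-I)\Delta^{k-1}Z_{n'}+\Delta^{k-1}F_{n'}\big)+\sum_{i=n'}^{n-1}\mathcal L^{n-1-i}\Delta^kF_i .$$
Since $(n/n')^k\le e$ and $1/(\ell+1)\le(k+1)/n$,
$$z_k\le2eC_*c_0z_{k-1}+eC_*(H+1)(f_{k-1}+f_k).$$
The first coefficient is $1/2$. Sum over $k$. ∎

**Proposition A.4 (Regularity and stability).** *Fix $A$ sufficiently large and suppose $\gamma\ge A^3T$.*

*(a) Every admissible system satisfies $[Z]_{2T}\le1$. Uniformly in $x,t$,*
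$$[r(x)]_{2T},\ [u(t)]_{2T}\le CT,\qquad [v(t)]_{2T}\le C,\qquad [\xi(t)]_{2T}+[\omega(t)]_{2T}\le\tfrac14.$$
*Also $\|r_n\|_2\le C$ and $\|\xi_n\|_\infty\le CT^2/W^2$ for $n\le2T$.*

*(b) Suppose $Z'$ satisfies the same initial conditions and recursion up to errors of supremum norm $\epsilon\le c/T$ in each component. Then $\|Z_n'\|\le2$ and $\|r_n'-r_n\|_\infty\le CT^2\epsilon$ for $n\le2T$. The error assumption is needed only at steps with $\|Z_n'\|\le2$.*

*Proof.* (a) Initially $\|Z_0\|\le\sqrt2/A$. If $[Z]_H\le1$ and $H<2T$, Lemma A.2 and (A.6) give $[\Psi(Z)]_H\le C/(AT)$. Lemma A.3 then gives $[Z]_{H+1}\le C/A\le1$. This closes the induction.

The bounds for $u,\xi,v,\omega$ follow from the state norm, (A.5) and (A.6). Fix $A$ and absorb it into the constants. For $r(x)$, apply Lemma A.3 with $\mathcal L=I$ to $\Delta r(x)=-Kr(x)+E(x)$.

(b) Cauchy's estimate makes $\Psi$ Lipschitz with constant $C/T$ on the ball of radius two. The same holds for $E$ with values in the supremum norm. While $d_n=\|Z_n'-Z_n\|$ has not exceeded one,
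$$d_n\le C(n+1)\epsilon+\frac CT\sum_{i<n}d_i.$$
Gronwall's inequality gives $d_n\le CT\epsilon\le1$ throughout. Finally, sum $\|\Delta(r'-r)_n\|_\infty\le Cd_n+\epsilon$. ∎

Parameter errors of size $\varepsilon_{\rm num}$ change $u$, $\xi$ and $q$ by at most $CW\varepsilon_{\rm num}$ while $\|Z_n'\|\le2$. Part (b) therefore gives the rounding terms in (3) and (4). From now on, we use exact arithmetic.

## B Proof of Localization

Fix a $\delta$-regular point $x_*$. Since $|r_T|\le CT$, we may assume that $T\delta^2$ exceeds a large constant and that $T^2e^{-c/\lambda}$ is below a small constant. In particular, $\gamma\delta\ge T\delta^2$ is large.

### B.1 Removing the grids near one point

Let $m_0=\lfloor c_1/\lambda\rfloor\ge2$, where $c_1$ is small. Choose $0\le\chi\le1$, equal to one on $J_*=[x_*-\delta/2,x_*+\delta/2]$ and supported in $|x-x_*|\le3\delta/4$, with
$$|\chi^{(k)}|\le(Cm_0/\delta)^k\qquad(k\le m_0).$$
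This is the standard Ehrenpreis cutoff, obtained by convolving an indicator with $m_0$ smooth probability densities of radius $\delta/(8m_0)$. Define
$$\tilde\mu=(1-\chi)\mu+\rho_\mu\chi\,dx,\qquad \tilde\nu=(1-\chi)\nu+\rho_\nu\chi\,dt,$$
where $\rho_\mu=s/(Mh)$ and $\rho_\nu=1/(Wh)$ lie in $[1/8,1/2]$. Both the original and the modified measures give admissible systems with an absolute $C_0$.

Suppose $F$ is holomorphic and bounded by $B$ within distance $1/(4\gamma)$ of $\operatorname{supp}\chi$. Then $|(\chi F)^{(m_0)}|\le B(C\gamma m_0)^{m_0}$. Poisson summation and $m_0$ integrations by parts give
$$\Big|\int F\,d(\mu-\tilde\mu)\Big|+\Big|\int F\,d(\nu-\tilde\nu)\Big|\le CB(C\lambda m_0)^{m_0}\le CBe^{-c/\lambda}.\tag{B.1}$$

Along the actual trajectory, every integrand in (A.2) meets this hypothesis with $B=CT$. In $x$, this follows from (1), the analyticity of $f$, and the bounds $|a_j|\le2\gamma$ and $|b|+\sum|w_j|\le CT$. In $t$, run the first two equations of (A.2) for $|\operatorname{Im}t|\le1/(4\gamma)$, keeping the actual residuals. Induction gives holomorphic extensions with $|u_n|\le CT$ and $|\xi_n|\le CT^2/W^2\le1/8$, provided $\gamma/T$ is large enough.

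Replacing the measures thus changes $v$ by at most $CTe^{-c/\lambda}$ and $\omega$ by at most $Ce^{-c/\lambda}$. It changes the right side of the third equation by at most $CTe^{-c/\lambda}$. By Proposition A.4(b), the residual $\tilde r$ of the modified system satisfies
$$\|r_T-\tilde r_T\|_\infty\le CT^3e^{-c/\lambda}.\tag{B.2}$$

### B.2 Spatial analyticity

Choose a smooth $0\le\psi\le1$, supported in $J_*$ and equal to one on $|x-x_*|\le\delta/4$, with $|\psi'|\le5/\delta$. For complex $|\theta|<\rho_0:=\delta/50$, put $X_\theta(x)=x+\theta\psi(x)$. Use the measures $\tilde\mu,\tilde\nu$, the target $f\circ X_\theta$, and
$$g=x-t,\qquad \zeta=\gamma\big(X_\theta(x)-X_\theta(t)\big),\qquad \bar x=(X_\theta(x),1),\qquad p=X_\theta'(x),\qquad \tilde p=X_\theta'(t).$$
This system is admissible. Its solution $r^\theta,u^\theta,\xi^\theta$ obeys Proposition A.4 uniformly in $\theta$, and it is holomorphic in $\theta$ by induction on $n$.

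For real $\theta$, the map $X_\theta$ is an increasing diffeomorphism of $J_*$ and is the identity elsewhere. Both measures are constant multiples of Lebesgue measure on $J_*$. Changing variables gives $r^\theta=r^0\circ X_\theta$ and $v^\theta=v^0\circ X_\theta$, where $r^0=\tilde r$.

Define the sequences $\mathbf r(\theta)=r^\theta(x_*)$ and $\mathbf v(\theta)=v^\theta(x_*)$. By the identity theorem,
$$r^\theta(x_*+y)=\mathbf r(\theta+y),\qquad v^\theta(x_*+y)=\mathbf v(\theta+y)\tag{B.3}$$
for real $y$ with $|\theta|+|y|<\rho_0$. Also define
$$\begin{aligned}
V(\theta)&=-\frac18\int r^\theta(x)\operatorname{sgn}(x-x_*)\,p\,d\tilde\mu,\\
U(\theta)&=-\frac1{8W}\int r^\theta p\,d\tilde\mu+\int v^\theta(t)\operatorname{sgn}(x_*-t)\,\tilde p\,d\tilde\nu .
\end{aligned}$$
For real $\theta$, the same change of variables leaves $\theta$ only in the position $x_*+\theta$ of the jump. Differentiating and continuing analytically yields
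$$V'=\tfrac14\rho_\mu\mathbf r,\qquad U'=2\rho_\nu\mathbf v.\tag{B.4}$$

### B.3 Contraction on nested domains

For an integer $1\le m\le T$ and $0\le j\le m$, set
$$I_j=\{T,\dots,2T-j\},\qquad \tau_j=c_0T\Big(1-\frac j{2m}\Big),\qquad \rho_j=\rho_0\Big(1-\frac j{2m}\Big),$$
and give scalar sequences the norms
$$|F|_j=\sum_k\frac{\tau_j^k}{k!}\max_{n,n+k\in I_j}|\Delta^kF_n|.$$
These norms are submultiplicative, decrease with $j$, and are bounded by $[F]_{2T}$. The inequality $(k+1)\tau_{j+1}^k(\tau_j-\tau_{j+1})\le\tau_j^{k+1}$ gives
$$|\Delta F|_{j+1}\le(Cm/T)|F|_j.\tag{B.5}$$
Expanding the functions in (A.3) in Taylor series and using Proposition A.4(a) gives, for $0\le\alpha\le1$,
$$|\phi_\xi-\sigma|_j+|\phi'_{\xi+\alpha\omega}|_j\le Ce^{-\gamma|x-t|}.\tag{B.6}$$

Put
$$P_j=\sup_{|\theta|<\rho_j}|\mathbf r(\theta)|_j,\qquad Q_j=\sup_{|\theta|<\rho_j}|\mathbf v(\theta)|_j,\qquad \ell=\frac\delta{200m},\qquad \epsilon=Te^{-\gamma\ell/2}.$$
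Thus $\rho_j-\rho_{j+1}=2\ell$. Fix $|\theta|<\rho_j-\ell$. In the integrals below, use (B.3) within distance $\ell$ of $x_*$ and Proposition A.4(a) elsewhere.

The first equation of (A.2) gives
$$|\mathbf v-V|_j\le C\int|r^\theta(x)|_je^{-\gamma|x-x_*|}d\tilde\mu\le C(P_j/\gamma+\epsilon).\tag{B.7}$$
The third equation, evaluated at $x_*$, gives
$$\Delta\mathbf r-U=\int v(\phi_\xi-\sigma)\tilde p\,d\tilde\nu+\int(u+v)(\phi_{\xi+\omega}-\phi_\xi)\tilde p\,d\tilde\nu.$$
The first integral has $|\cdot|_j$-norm at most $C(Q_j/\gamma+\epsilon)$. By (B.6) and the formula for $\omega$, the second has norm at most
$$\frac{CT^2}{W^2}\iint|r^\theta(x)|_je^{-\gamma|x_*-t|-\gamma|x-t|}\,d\tilde\nu\,d\tilde\mu
\le\frac C\gamma\int|r^\theta(x)|_je^{-\gamma|x-x_*|/2}d\tilde\mu
\le C\Big(\frac{P_j}{\gamma^2}+\epsilon\Big).$$
Together with (B.5), these estimates give
$$|U|_{j+1}\le C(mP_j/T+Q_j/\gamma+\epsilon).\tag{B.8}$$

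Apply Cauchy's estimate to (B.4) on discs of radius $\ell$. By (B.7) and (B.8),
$$P_{j+1}\le\frac C\ell\Big(Q_j+\frac{P_j}\gamma+\epsilon\Big),\qquad
Q_{j+1}\le\frac C\ell\Big(\frac mTP_j+\frac{Q_j}\gamma+\epsilon\Big).$$
Let $\Lambda=\sqrt{T/m}\in[1,\gamma]$ and $Y_j=P_j+\Lambda Q_j$. Then
$$Y_{j+1}\le\frac C{\ell\Lambda}(Y_j+T\epsilon)=C'\Big(\frac{m^3}{T\delta^2}\Big)^{1/2}(Y_j+T\epsilon).$$
Choose $m=\lfloor c_2(T\delta^2)^{1/3}\rfloor$, with $c_2$ small enough that the prefactor is at most $1/2$ and $\gamma\ell\ge2m$. Since $Y_0\le CT$,
$$|\tilde r_T(x_*)|\le Y_m\le CT2^{-m}+T\epsilon\le CT^22^{-m}.$$
With (B.2) and the rounding estimate, this proves Theorem 3.1. ∎

### B.4 Proof of Proposition 3.2

The sum $\operatorname{sgn}(x-t)+\operatorname{sgn}(x+t)$ vanishes for $|x|<|t|$. By (A.2), (A.3), Cauchy–Schwarz and $\|r_n\|_2\le C$,
$$|u_T(t)+u_T(-t)|\le CT\big((1-|t|)_++1/\gamma\big)^{1/2}.$$
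The centers are symmetric and $|\xi_T|\le CT^2/W^2$. Hence
$$q_T'(x)+q_T'(-x)=\int\big(u_T(t)+u_T(-t)\big)\gamma\operatorname{sech}^2(\gamma(x-t))\,d\nu+O(T^3/W^2).$$
On $[1-\ell,1]$, its modulus is at most $CT(\ell+1/\gamma)^{1/2}+CT^3/W^2$. This is at most one for $\ell=c/T^2$ and $\gamma\ge CT^2$.

Thus $r_T(x)-r_T(-x)$ has derivative at most $-1$ on $[1-\ell,1]$. Its modulus is at least $\ell/4$ on a subinterval of length $\ell/4$. That subinterval has sample mass at least $c\ell$, because $h\le1/\gamma$ is small relative to $\ell$. The samples are symmetric, so $\|r_T\|_2\ge c\ell^{3/2}\ge cT^{-3}$. ∎

## C Proof of Theorem 4.1

Constants here may depend on $d$ and $\delta$. Let $\Pi_l$ be the projection onto spherical harmonics of degree $l$.

Call a continuous $F$ *$(\rho,B)$-analytic* if $\theta\mapsto F(e^{\theta\Xi}x)$ extends holomorphically to $|\theta|<\rho$ with bound $B$, for every $x\in\mathbb S^d$ and every real antisymmetric $\Xi$ with $\|\Xi\|\le1$.

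**Lemma C.1 (Harmonic tails).** *If $F$ is $(\rho,B)$-analytic and $\rho\le1$, then $\|F-\sum_{l\le k}\Pi_lF\|_\infty\le CB\rho^{-d}e^{-c\rho k}$.*

*Proof.* The spherical Laplacian is the sum of the squares of the coordinate rotation generators. These generators are skew-adjoint and commute with $\Pi_l$. For $Y=\Pi_lF$, one of them therefore satisfies $\|\mathcal DY\|_2\ge cl\|Y\|_2$. Jensen's inequality and Cauchy's estimate give
$$(cl)^j\|Y\|_2\le\|\mathcal D^jY\|_2\le\|\mathcal D^jF\|_2\le Bj!\rho^{-j}.$$
Optimizing in $j$ yields $\|Y\|_2\le CBe^{-c\rho l}$. Now use $\|Y\|_\infty\le C(l+1)^{(d-1)/2}\|Y\|_2$ and sum over $l>k$. ∎

**Removing the designs.** Training is an admissible system with $t=(a,\beta)$, $g=a\cdot x-\beta$, $\zeta=\gamma g$, $\bar x=(x,1)$ and $p=\tilde p=1$. The offset grid ensures the last condition of (A.1).

Replace both designs by uniform measure on the sphere, keeping the offset grid. Along the actual trajectory, the integrands in (A.2) are $(c/\gamma,CT)$-analytic in $x$ and in $a$. For $x$, this follows from the network formula. For $a$, extend the first two recursions to complex directions within $1/(4\gamma)$ of the sphere, as in Appendix B.1.

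By Lemma C.1 and exactness of the designs, the replacement produces errors at most $CT\gamma^de^{-ck/\gamma}$ in (A.2). Proposition A.4(b) gives the second term of (4). If its smallness condition fails, (4) already follows from $|r_T|\le CT$. Write $r_n$ from now on for the residual of the rotation-invariant system.

**Analyticity.** For a rotation $O$, replacing $f$ by $f\circ O$ replaces $r_n$ by $r_n\circ O$. For complex $|\theta|<\delta/2$, the target $f(e^{\theta\Xi}x)$ is bounded by one. Its residual is therefore bounded by $CT$, by Proposition A.4, and is holomorphic in $\theta$. It follows that $r_n$ is $(\delta/2,CT)$-analytic for every $n\le T$.

**Decay.** If the offsets were uniform on $[-1,1]$, the step kernel would be
$$K_0(x,y)=\tfrac18\big(1-\mathbb E_a|a\cdot(x-y)|\big)=\tfrac18(1-c_d|x-y|).$$
We have $0\preceq K_0\preceq I$ and $\|K-K_0\|\le C/\gamma$.

On degree $l\ge1$, the eigenvalue of $-|x-y|$ is a positive constant, depending only on $d$, times the ratio of gamma functions $\Gamma(l-\frac12)/\Gamma(l+d+\frac12)$ (Brauchart et al., 2014). The constant eigenvalue of $K_0$ is $\frac18\mathbb E_t(\int\sigma\,d\mu)^2>0$. Thus the eigenvalues of $K_0$ through degree $m\ge1$ are at least $cm^{-d-1}$. By (A.5) and Lemma C.1,
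$$\|r_{n+1}\|_2\le\big(1-cm^{-d-1}+C/\gamma\big)\|r_n\|_2+CTe^{-cm}.$$
Take $m=\lceil T^{1/(d+2)}\rceil$. Since $T\le\gamma$, iteration gives
$$\|r_T\|_2\le Ce^{-cT/m^{d+1}}+CT^2e^{-cm}\le Ce^{-c'm}.$$
Finally, Lemma C.1 gives $\|r_T\|_\infty\le Cm^{d/2}\|r_T\|_2+CTe^{-cm}$. This proves (4). ∎

## D Proof of Theorem 5.1

Inner products and $L^2$ norms in this appendix use the sample measure $\mu$.

### D.1 Joint training on small targets

**Lemma D.1.** *Let $f=\epsilon g$, where $0<\|g\|_2\le1$ and $0<T^2\epsilon\le c$. Put $\varrho=\langle g,Gg\rangle/(\|G\|\|g\|_2^2)$. Under (5),*
$$\|r_T\|_2\le2\epsilon,\qquad -\langle r_T,g\rangle\ge\epsilon\|g\|_2^2(1-\varrho)^T-CT^4\epsilon^3.$$

*Proof.* Let $\mathbf c_n$ be the readout including the bias, and let $\Phi_n$ be the feature operator. Then $G=\Phi_0\Phi_0^*$ and $\|\Phi_0\|\ge1$.

Suppose $\|r_k\|_2\le2\epsilon$ and $\|\Phi_k-\Phi_0\|\le1$ for $k<n\le T$. Since $\eta_k\|\Phi_k\|\le2$, we have $\|\mathbf c_k\|\le4T\epsilon$ for $k\le n$. The hidden gradient has Euclidean norm at most $\sqrt2\|\mathbf c_k\|\|r_k\|_2$. The total hidden displacement is therefore at most $CT^2\epsilon^2$. So is $\|\Phi_k-\Phi_0\|$, because tanh is Lipschitz.

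Put $y_k=\Phi_0\mathbf c_k-f$. Then $\|r_k-y_k\|_2\le CT^3\epsilon^3$, and
$$y_{k+1}=(I-\eta_kG)y_k-\eta_kG(r_k-y_k)-\eta_k\Phi_0(\Phi_k-\Phi_0)^*r_k.$$
The last two terms have norm at most $CT^3\epsilon^3$. Hence
$$\Big\|r_n+\prod_{k<n}(I-\eta_kG)f\Big\|_2\le CT^4\epsilon^3\le\epsilon,$$
which closes the induction. For $0\le z\le\|G\|$, we have $\prod_{k<T}(1-\eta_kz)\ge(1-z/\|G\|)^T$. Jensen's inequality for the spectral measure of $g$ finishes the proof. ∎

We also need a bound that is independent of width:
$$\sum_j\|\phi_j\|_\infty^2\le C\|G\|.\tag{D.1}$$
On the interval, each preactivation has constant sign and at least half its maximum modulus on one of $[-1,-1/2]$ and $[1/2,1]$. By concavity of tanh on $[0,\infty)$, the feature has the same property. On the sphere, this holds on a cap of angular radius $\pi/3$, and hence on one member of a fixed finite family of smaller caps.

Each of these sets $B$ has sample mass at least $c$. For designs of sufficiently large strength, this follows by minorizing $\mathbf 1_B$ with a fixed polynomial of positive mean. Therefore $\|\phi_j\|_\infty^2\le C\sum_B\langle\phi_j,\mathbf 1_B\rangle^2$. Summing over $j$ proves (D.1).

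### D.2 The interval

Write $J=[x_*-\delta,x_*+\delta]$ and $\kappa=\delta^2/4$. Constants may depend on $J$. For a large $C'$, set
$$m=C'\min\{T^{1/3},\Gamma\log(2T)\},$$
and let $h'$ be the sample spacing.

If $h'\ge1/m$, take $f(x)=e^{-\pi/h'}\sin(\pi(x+1)/h')$. All labels vanish, so $q_T=0$, while $\sup_J|f|\ge ce^{-\pi m}$.

Suppose now that $h'<1/m$. Define
$$\chi(z)=\sqrt{m/\pi}\int_{|y-x_*|\le\delta/2}e^{-m(z-y)^2}dy,\qquad g(z)=\chi(z)\cos(mz),\qquad f=e^{-2m}g.$$
The bound $|\chi(x+iy)|\le e^{my^2}\chi(x)$ shows that $|f|\le1$ on the required strip. On the real line, $0\le\chi\le1$, its variation is at most two, and $\chi\le e^{-\kappa m}$ outside $J$.

Sums of $\cos(mz_i)/M$ or $\cos(2mz_i)/M$ over consecutive samples are $O(1/m)$. Since $\chi\ge1/3$ on the middle half of $J$, this gives $\|g\|_2\ge c$. Every feature is monotone, so summation by parts also gives
$$|\langle g,\phi_j\rangle|\le C\|\phi_j\|_\infty/m.\tag{D.2}$$

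If $m\ge\Gamma$, we additionally have
$$|\langle g,\phi_j\rangle|\le C\|\phi_j\|_\infty e^{-cm/\Gamma}.\tag{D.3}$$
To see this, put $y=1/(2\Gamma)$. On $|\operatorname{Im}z|\le y$,
$$|\phi_j(z)|\le C\min\{1,|a_jz+\beta_j|\}\le C(1+|z|)\|\phi_j\|_\infty,$$
and the final bound also holds for the constant feature. Shifting the contour bounds the Fourier transform of $\chi\phi_j$ at frequency $\omega$ by $C\|\phi_j\|_\infty e^{my^2-|\omega|y}$.

Extend the sample sum to the full lattice, at a cost of $C\|\phi_j\|_\infty e^{-\kappa m}$, and apply Poisson summation. The frequencies that occur satisfy $|2\pi k/h'\pm m|\ge(1+|k|)m$. Summing over $k$ proves (D.3).

By (D.1)–(D.3) and the choice of $m$, we have $\varrho\le1/2$ and $T\varrho\le\kappa m/4$. Also $m\ge cC'\log(2T)$, so Lemma D.1 applies with $\epsilon=e^{-2m}$ and gives
$$-\langle r_T,g\rangle\ge e^{-2m}\big(ce^{-\kappa m/2}-CT^4e^{-4m}\big).$$
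Samples outside $J$ contribute at most $2e^{-2m-\kappa m}$ in modulus. For large $C'$, some sample in $J$ therefore has $|r_T|\ge e^{-3m}$. This proves (a).

### D.3 The sphere

Take $m=\lceil C'T^{1/(d+2)}\rceil$ and design strength at least $4m$. An orthonormal basis of the harmonics through degree $2m$ is then also orthonormal for $\mu$.

For every arc of the circle, there are trigonometric polynomials $p_-\le\mathbf 1_{\rm arc}\le p_+$ of degree at most $m$ whose difference has mean $2/(m+1)$. These are Selberg's polynomials (Vaaler, 1985). Their difference is nonnegative, so it is at most $2m+1$ times its mean, and hence at most four.

Symmetrize these polynomials and apply them to the polar angle of a cap. They become polynomials of degree at most $m$ on the sphere. The polar angle has bounded density, so exactness of the design gives
$$\|\mathbf 1_{\rm cap}-p_-\|_2^2\le4\int(p_+-p_-)\,d\mu\le C/m.$$

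Each $\phi_j$ is a constant plus a mixture of cap indicators of total weight at most $2\|\phi_j\|_\infty$. It is therefore within $C\|\phi_j\|_\infty/\sqrt m$ of a polynomial of degree at most $m$. By Bessel's inequality and (D.1), summing over the basis harmonics with degrees in $(m,2m]$ gives
$$\sum_Y\langle Y,GY\rangle\le C\|G\|/m.$$
There are at least $cm^d$ terms. Thus one harmonic $Y$ has $\varrho\le Cm^{-d-1}$. For large $C'$, this implies $\varrho\le1/2$ and $T\varrho\le m/4$.

The homogeneous extension of $Y$ has degree at most $2m$ and is bounded by $Cm^{d/2}$ on the real sphere. By polarization, it is bounded by $e^{C_2m}$ on the complex ball of radius two, for some $C_2\ge2$. Take $\epsilon=e^{-C_2m}$ and $f=\epsilon Y$. Lemma D.1 gives
$$\|r_T\|_\infty\ge\|r_T\|_2\ge\epsilon\big(e^{-m/2}-CT^4e^{-4m}\big)\ge e^{-Cm}.$$
This proves (b). ∎
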